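# Asymptotically Optimal Fairness in Online Net-Load Balancing over Long Horizons with a Fixed Imbalance Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

When curtailment values are discrete, a grid operator cannot curtail every node by exactly its fair share, and the rounding errors accumulate. We ask how much fairness an online operator gains by being allowed to miss each interval's target slightly. There are $M$ nodes and $T$ intervals. Consecutive curtailment values of a node differ by at most one unit, and each target must be met within $\pm K$ units. Unfairness is the largest cumulative deviation of a node from its shares. For fixed $K>1$ and $\delta>0$, and horizons $M^{3/2+\delta}\le T\le e^{o(M)}$, we prove that the least worst-case unfairness of a deterministic online algorithm is
$$
(1+o(1))\sqrt{\frac{2M\ln(T/M^{3/2})}{27(K-1)}}\qquad (M\to\infty).
$$
For $K=1$, unfairness $\Omega(M)$ can be forced in $O(M^3)$ intervals. We also give a sorting rule with an explicit guarantee for every $K>1$. Its analysis shows that one seat of tolerance in online apportionment, or one extra processor in the variable-processor cup game, gives a bound of $O(\sqrt{M\log(MT)})$. Without that slack, the tight bounds for both problems are linear in $M$ on long horizons.

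## 1 Introduction

A grid with high PV penetration must curtail supply in some intervals and demand in others. Micro-inverters switch whole modules, and buildings offer a few demand response settings. Each node therefore has a discrete set of curtailment values, which changes with weather and occupancy.

Kuppannagari, Kannan and Prasanna [1] formulated the selection of these values as an optimization problem with a target for each interval and a fairness budget for each node. Their offline algorithms gain speed by allowing the targets to be missed slightly. For the online problem they give a heuristic without a worst-case guarantee.

This suggests a second use for the same tolerance. An online operator can choose the direction in which to miss the target, and so compensate nodes that were treated badly earlier. *How much fairness does this buy?* One might expect very little, since the tolerance is a constant while all $M$ nodes can incur a rounding error in every interval.

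We show that a constant tolerance changes the order of growth. On polynomial horizons of length at least $M^3$, a tolerance of one curtailment step leaves worst-case unfairness $\Omega(M)$. Any larger fixed tolerance reduces it to $\Theta(\sqrt{M\log M})$. We also determine the leading constant, for all horizons from $M^{3/2+\delta}$ to $e^{o(M)}$.

## 2 Related Works

Work on fair curtailment, such as [2], studies which continuous shares should count as fair. We take the shares as given and study how to realize them with discrete devices. Carrying a device's rounding error forward is the error diffusion approach, applied to grid control in [3].

With exact targets, our problem belongs to the family of carpool problems introduced by Fagin and Williams [4]. For two participants per round, Ajtai et al. [5] proved a deterministic lower bound of $\Omega(\min\{T^{1/3},M\})$, and Bansal et al. [6] recently matched it. For online apportionment, where any number of parties take part in a round, Cembrano et al. [7] proved that the optimal deterministic deviation over an unbounded horizon is $(M-1)/2$. All of these results require each round's total to be exact. Our lower bounds build on the pigeonhole and quadratic potential argument of [5], and on splitting moves like those of [7].

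The closest work is on the variable-processor cup game of Kuszmaul and Westover [8]. Kuszmaul and Narayanan [9] proved that its optimal backlog is $\Theta(T^{1/3}\log^{2/3}(M^3/T+1))$ for $\log M<T\le M^3$, and $\Theta(M)$ afterwards. They also showed that speeding up every processor by a factor $1+\epsilon$ gives backlog $O(\epsilon^{-1}\log M)$. That augmentation supplies up to $\epsilon M$ extra units per round. Ours supplies a constant number.

Our upper bounds use two ideas from the solution of the maximum overhang problem by Paterson et al. [10], versions of which also appear in [9]. The first is to dominate a process by one that sends all mass in a unit window to the window's endpoints. The second is to compare the growth of the second moment with the growth of pairwise distances. We use an exponentially weighted analogue of this comparison, which accounts for the tolerance, and sharpen it by amortization. The use of a hyperbolic cosine potential in online balancing goes back to Spencer [11].

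## 3 Our Contributions

1. We give a sorting rule that does not need to know the horizon and has an explicit unfairness bound for every $K>1$ (Theorem 5.2).
2. For fixed $K>1$ and $M^{3/2+\delta}\le T\le e^{o(M)}$, we give an algorithm and a lower bound with the same leading constant (Theorems 5.3 and 6.1). To our knowledge, even the order of growth was not known.
3. We show that the condition $K>1$ cannot be relaxed to $K=1$ (Theorem 6.3).
4. We show that one unit of slack breaks the linear bounds of [7] and [8, 9] on subexponential horizons (Corollary 6.4).

## 4 Online Net-Load Balancing in Smart Grids

### 4.1 Curtailment Strategies and Shares

At the start of interval $t$, each node $b$ reveals a finite set of curtailment values $\gamma_{bj}(t)$. We choose the unit of energy so that consecutive values of a node always differ by at most $1$. The sets may vary arbitrarily across nodes and intervals.

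Each node also receives a *share* $f_b(t)$ between its smallest and largest values. The shares sum to the curtailment target $\Gamma_t$. They may, for example, be proportional to capacity or come from a fractional minimum cost dispatch.

### 4.2 Tolerance and Unfairness

The operator selects one value for each node without seeing later intervals. Let $e_b(t)$ be the selected value minus $f_b(t)$. The *imbalance* and the *balance* of node $b$ are
$$
E_t=\sum_b e_b(t),\qquad z_b(t)=\sum_{s\le t}e_b(s).
$$
The operator must keep $|E_t|\le K$ in every interval. The *unfairness* is $\max_{b,\,t\le T}|z_b(t)|$. We write $U_K(M,T)$ for the least unfairness that a deterministic online algorithm can guarantee on all inputs.

| Variable | Meaning |
|---|---|
| $M$, $T$ | Numbers of nodes and intervals |
| $K$ | Imbalance tolerance |
| $\sigma$ | Spare tolerance, $K-1$ |
| $\tau$ | $\ln(T/M^{3/2})$ |
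| $x_+$ | $\max\{x,0\}$ |

*Table 1: Variables in the model.*

The tolerance has to be two-sided. If shortfalls are forbidden, a single participating node with values $\{0,1\}$ and share $1/2$ reaches balance $T/2$. Similarly, if $K<1$, a single positive share below $1-K$ can never be rounded up.

Cost enters our model only through the shares. If the unfairness is $U$, every budget range of [1] that the shares satisfy is met up to an additive $U$. If node $b$ has a fixed cost $c_b\ge0$ per unit, the total cost is within $U\sum_b c_b$ of the cost of the shares.

## 5 Net-Load Balancing Algorithms

Throughout this section $K>1$.

### 5.1 Curtailment Selection by Thresholds

Fix an interval. Let $e_b^-\le0\le e_b^+$ be the errors from rounding the share of node $b$ down and up to the nearest available value. Then $e_b^+-e_b^-\le1$. Define the midpoints
$$
p_b=z_b+(e_b^-+e_b^+)/2,
$$
and number the nodes so that $p_1\le\dots\le p_M$. Put $p_0=-\infty$ and $p_{M+1}=\infty$.

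*Cut* $i\in\{0,\dots,M\}$ rounds the first $i$ nodes up and the others down. Let $E(i)$ be its imbalance. Any real $\theta\in[p_i,p_{i+1}]$ is a *threshold* for this cut, and $I=[\theta-\frac12,\theta+\frac12]$ is the corresponding *window*.

The direction of the imbalance is set by a *steering function*. This is a continuous function $d:\mathbb R\to\mathbb R$ that is negative near $-\infty$ and positive near $+\infty$.

**Lemma 5.1.** *For every steering function $d$ there is a cut, with imbalance $E$ and a threshold $\theta$, such that*
$$
|E|\le K,\qquad d(\theta)E\le-\sigma|d(\theta)|. \tag{1}
$$

The proof, in Appendix A, is constructive.

### 5.2 Fair Net-Load Balancing with an Unknown Horizon

The first algorithm falls short of the target when the threshold is positive and exceeds the target when it is negative.

> **Algorithm 1.** In each interval:
> 1. Compute and sort the midpoints.
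> 2. Apply a cut satisfying (1) for $d(\theta)=\theta$.
> 3. Update the balances.

It takes $O(M\log M)$ operations per interval once the errors $e_b^\pm$ are known.

**Theorem 5.2.** *For every $K>1$ and all $M,T$ with $MT\ge3$, the unfairness of Algorithm 1 is at most*
$$
\min\left\{2+\sqrt{\frac{M\ln(MT)}{6\sigma}},\ \ 1+\frac{M}{2\sigma}\right\}.
$$

The proof is in Appendix B.

### 5.3 Fair Net-Load Balancing with the Optimal Constant

The second algorithm also takes into account how many nodes lie above the threshold. It measures this in an auxiliary profile $G$ that dominates the true balances. Given $T>M^{3/2}$, set
$$
\lambda=\sqrt{\frac{54\sigma\tau}{M}},\qquad
\mu=\frac{(1+\sqrt\lambda)\lambda^2}{27\sigma},\qquad
A=\frac{\mu M}{2\lambda},\qquad R=A+\frac\tau\lambda .
$$
Let $\ell(h)$ be the point of $[-R,R]$ nearest to $h$. Let $y_b=\frac\mu\lambda\left(b-\frac{M+1}2\right)$ for $b=1,\dots,M$.

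> **Algorithm 2.** Initialize $G(h)=\#\{b:y_b>h\}-M/2$. In each interval:
> 1. Put $g=\lambda\ell+\mu G$ and $d(\theta)=\int_{\theta-1/2}^{\theta+1/2}g(h)\,dh$.
> 2. Apply a cut satisfying (1), with window $I$ and imbalance $E$.
> 3. On $I\cap[-R,R]$, replace $G$ by the constant $E+\int_I G$.
> 4. Update the balances.

At all times $g=\tau$ on $(R,\infty)$ and $g=-\tau$ on $(-\infty,-R)$, so $d$ is a steering function. After $t$ intervals, $d$ is piecewise quadratic with $O(M+t)$ pieces. The algorithm therefore uses polynomially many real operations.

**Theorem 5.3.** *Fix $K>1$ and $\delta>0$. Let $M\to\infty$ with $T\ge M^{3/2+\delta}$ and $\ln T=o(M)$. The unfairness of Algorithm 2 is at most*
$$
(1+o(1))\sqrt{\frac{2M\tau}{27\sigma}}.
$$

The proof is in Appendix C. The constant comes from a counting argument. An update creates one constant piece of $G$ and destroys all but at most two of the pieces that its window meets. On average, a window therefore meets at most three pieces. The worst case is three pieces of equal length, which gives the coefficient $\frac1{24}(1-\frac19)=\frac1{27}$.

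## 6 Results and Analysis

### 6.1 Optimality

**Theorem 6.1.** *Under the assumptions of Theorem 5.3,*
$$
U_K(M,T)=(1+o(1))\sqrt{\frac{2M\tau}{27\sigma}}.
$$
*The lower bound holds even if every set of curtailment values is $\{0\}$ or $\{0,1\}$.*

The proof is in Appendix D. The adversary succeeds against every sequence of decisions, so randomization does not help against inputs that can depend on earlier decisions. If in addition $\ln T/\ln M\to\infty$, Theorem 5.2 shows that Algorithm 1 is within a factor $3/2+o(1)$ of optimal.

**Corollary 6.2.** *For fixed $K>1$ and $\delta>0$, as $M\to\infty$ and uniformly over $T\ge M^{3/2+\delta}$,*
$$
U_K(M,T)=\Theta\big(\min\{M,\sqrt{M\ln T}\}\big).
$$

### 6.2 The Critical Tolerance

**Theorem 6.3.** *If $M\ge2$ and $T\ge M^3/64$, then $U_1(M,T)\ge(M-1)/16$.*

The reason is that the adversary can use the fractional part of the target to neutralize one unit of tolerance. This is also why the bounds above depend on $K-1$.

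### 6.3 Apportionment and Cup Games

Online apportionment [7] is the case of our model in which the values are consecutive integers and each target, the house size, is an integer.

In the variable-processor cup game [8, 9], $M$ cups start empty. In each round a filler chooses an integer $p\le M$ and pours $p$ units, at most one into each cup. The emptier then chooses $p$ cups and removes one unit from each, or the whole content if it is less than one.

**Corollary 6.4.** *Let $MT\ge3$ and $L^*=2+\sqrt{M\ln(MT)/6}$.*

*(a) Suppose the number of seats awarded in each round may differ from the house size by one. Then a deterministic online method rounds every share up or down and keeps all cumulative deviations at most $L^*$ for $T$ rounds.*

*(b) Suppose the emptier serves the $\min\{p+1,M\}$ fullest cups. Then no cup holds more than $L^*$ at the end of any of the first $T$ rounds.*

Corollary 6.2, Theorem 6.3 and Corollary 6.4 are proved in Appendix E.

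## 7 Conclusions

A fixed imbalance tolerance above one curtailment step gives worst-case unfairness of order $\min\{M,\sqrt{M\ln T}\}$ whenever $T\ge M^{3/2+\delta}$. Linear unfairness then takes exponentially many intervals to force, whereas cubically many suffice at $K=1$. For the subexponential horizons in this range we determined the leading constant.

We have not determined the optimum for shorter horizons, or the constant for exponentially long ones. Randomized algorithms on inputs fixed in advance, and nonlinear curtailment costs, are also outside our analysis.

# Appendix

## A Cuts and Window Moves

**Proof of Lemma 5.1.** The sequence $E(i)$ is nondecreasing, has increments at most $1$, and satisfies $E(0)\le0\le E(M)$.

Let $i_-$ be the largest index with $E(i_-)\le-\sigma$, and put $\theta_-=p_{i_-+1}$. Let $i_+$ be the smallest index with $E(i_+)\ge\sigma$, and put $\theta_+=p_{i_+}$. When they exist, these cuts satisfy $\sigma\le|E|<\sigma+1$. If $i_-$ or $i_+$ does not exist, put $\theta_-=-\infty$ or $\theta_+=\infty$, respectively. In all cases $\theta_-\le\theta_+$.

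If $i_-$ exists and $d(\theta_-)\ge0$, use $(i_-,\theta_-)$. Otherwise, if $i_+$ exists and $d(\theta_+)\le0$, use $(i_+,\theta_+)$. In the remaining case, $d$ has a zero $\theta$ strictly between $\theta_-$ and $\theta_+$. The cut $i=\#\{b:p_b\le\theta\}$ then has $|E(i)|<\sigma$, and (1) holds. ∎

Call a change $z\to\hat z$ a *window move*, with unit window $I$ and imbalance $E=\sum_b(\hat z_b-z_b)$, if:

- every coordinate that increases ends at or below $\max I$;
- every coordinate that decreases ends at or above $\min I$.

Every cut is a window move. A node that is rounded up ends at or below $p_b+\frac12\le\theta+\frac12$, and rounding down is symmetric.

Define the convex functions
$$
H(h)=\sum_b(z_b-h)_+,\qquad D(h)=\tfrac12\sum_b|z_b-h|,
$$
and write $\hat H,\hat D$ for their values after a move. For a continuous function $W$, let $\mathcal TW$ be the continuous function that equals $W+E$ to the left of $I$, equals $W$ to the right of $I$, and is affine on $I$. For piecewise linear $W$, this operation replaces $-W'$ on $I$ by its mean plus $E$ and leaves it unchanged elsewhere.

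**Lemma A.1.** *On any interval of the real line containing $I$, the inequality $H\le W$ implies $\hat H\le\mathcal TW$, and $D\le V$ implies $\hat D\le\mathcal TV-E/2$.*

*Proof.* For $h\ge\max I$, no term $(z_b-h)_+$ increases, so $\hat H(h)\le H(h)$. For $h\le\min I$, no term $(h-z_b)_+$ increases. Since $H(h)=\sum_b(z_b-h)+\sum_b(h-z_b)_+$, this gives $\hat H(h)\le H(h)+E$. On $I$, use the convexity of $\hat H$. The second claim follows in the same way from $D(h)=H(h)-\frac12\sum_b(z_b-h)$. ∎

**Lemma A.2.** *Let $\sigma>0$, $a\in\mathbb R$ and $mT\ge3$. Consider at most $T$ window moves such that:*

- *initially no coordinate exceeds $a$;*
- *at all times at most $m$ coordinates exceed $a$;*
- *every move with $I\subset[a,\infty)$ has $E\le-\sigma$.*

*Then no coordinate ever exceeds $a+2+\sqrt{m\ln(mT)/(6\sigma)}$.*

*Proof.* Translate so that $a=0$. In this proof only, put $\Lambda=\ln(mT)\ge1$, $\mu=\Lambda/m$ and $\lambda=\sqrt{24\sigma\mu}$. We maintain a piecewise linear function $W\ge H$ on $[0,\infty)$ with bounded support, starting from $W=0$. Its potential is
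$$
\Phi=\int_0^\infty e^{\lambda h}\big(e^{-\mu W'(h)}-1\big)\,dh .
$$

If $I\subset[0,\infty)$, replace $W$ by $\mathcal TW$. Let $\bar g$ be the mean of $\lambda h-\mu W'$ on $I$ before the move. By Jensen's inequality, the old value of $\int_I e^{\lambda h-\mu W'}$ is at least $e^{\bar g}$. The new value is
$$
e^{\bar g+\mu E}\,\frac{\sinh(\lambda/2)}{\lambda/2}\le e^{\bar g-\mu\sigma+\lambda^2/24}=e^{\bar g}.
$$
So $\Phi$ does not increase.

Otherwise $c=\max I<1$, and $\hat H\le H$ on $[c,\infty)$. If $c\le0$, keep $W$. If $c>0$, replace $W(h)$ on $[0,c]$ by $W(c)+m(c-h)$. This dominates $\hat H$, which is $m$-Lipschitz on $[0,\infty)$. It raises $\Phi$ by at most $e^{\lambda+\Lambda}$.

Hence $\Phi\le Te^{\lambda+\Lambda}$ at all times. If $z_b\ge1$, the inequality $e^x-1\ge x$ and integration by parts give
$$
\frac\Phi\mu\ge W(0)+\lambda\int_0^\infty e^{\lambda h}W
\ge H(0)+\lambda\int_0^\infty e^{\lambda h}H
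=\int_0^\infty e^{\lambda h}(-H')\ge e^{\lambda(z_b-1)}.
$$
Since $\ln(T/\mu)\le\Lambda$, we obtain $z_b\le2+2\Lambda/\lambda$, which is the claim. ∎

## B Proof of Theorem 5.2

Algorithm 1 has $E\le-\sigma$ when $\theta>0$ and $E\ge\sigma$ when $\theta<0$. By symmetry it suffices to bound the balances from above. Lemma A.2 with $a=0$ and $m=M$ gives the first bound.

For the second, put $h_0=1+M/(2\sigma)$ and $P(h)=\sigma(h_0-h)_+^2$. We show by induction that $H\le P$ on $[0,\infty)$. Taking $h=h_0$ then gives $z_b\le h_0$.

Suppose $I\subset[0,\infty)$. Since $P(h)-\sigma h^2$ is concave, the chord of $P$ over $I$ exceeds $P$ by at most $\sigma x(1-x)$ at the point $\min I+x$. The imbalance lowers the chord there by at least $\sigma(1-x)$. Thus $\hat H\le\mathcal TP\le P$.

Otherwise $\max I<1$, so $\hat H\le P$ on $[1,\infty)$. This extends to $[0,1]$, because $\hat H$ is $M$-Lipschitz and $P'\le-M$ there. ∎

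## C Proof of Theorem 5.3

Implied constants depend only on $K$ and $\delta$, and $M$ is large. The assumptions give
$$
\tau\to\infty,\quad \lambda\to0,\quad \mu=\Theta(\lambda^2),\quad
R=(1+o(1))\sqrt{\frac{2M\tau}{27\sigma}}=o(M).
$$
We first show that, at all times,
$$
\sum_b(|z_b|-R)_+=O(M^{3/2}). \tag{2}
$$
We then use Lemma A.2 to control the nodes outside $[-R,R]$.

### C.1 The Potential

We maintain a continuous function $V\ge D$ with $V'=-G$. Initially it is $V_0(h)=\frac12\sum_b|y_b-h|$, which is at least $M|h|/2$.

After a move, put $\tilde V=\mathcal TV-E/2$. Let the new $V$ equal $\tilde V$ on $[-R,R]$, continued with slope $M/2$ on the right and $-M/2$ on the left. It dominates $\hat D$ by Lemma A.1 and because $\hat D$ is $(M/2)$-Lipschitz. Its derivative agrees with step 3 of Algorithm 2. Define
$$
\Psi=\int_{-R}^{R}\cosh g\,dh+\mu\sinh\tau\,\big(V(R)+V(-R)\big).
$$

Let bars denote means over $I$ before the move, so that $\bar g=d(\theta)$. The function $\tilde g=\lambda\ell-\mu\tilde V'$ equals $g$ outside $I$, and on $I$ it equals
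$$
\tilde g=\bar g+\mu E+\lambda(\ell-\bar\ell). \tag{3}
$$
The difference $\tilde V-V$ equals $-E/2$ near $+\infty$ and $E/2$ near $-\infty$. The second term of $\Psi$ therefore changes by
$$
\sinh\tau\left(\int_R^\infty(\tilde g-g)-\int_{-\infty}^{-R}(\tilde g-g)\right)
=\int_{|h|>R}(\tilde g-g)\sinh g .
$$
By convexity of $\cosh$, this is at most $\int_{|h|>R}(\cosh\tilde g-\cosh g)$. Hence
$$
\Delta\Psi\le\int_I(\cosh\tilde g-\cosh g). \tag{4}
$$

### C.2 One Interval

**Lemma C.1.** *Partition $I$ into subintervals, called cells, on each of which $G$ is constant. Call a cell near if it contains a point with $|g-\bar g|\le\lambda$. If there are $k$ near cells, then*
$$
\int_I(\cosh\tilde g-\cosh g)\le\mu E\sinh\bar g+\lambda^2\Big(\frac{9+k}{324}+O(\lambda)\Big)\cosh\bar g .
$$

*Proof.* Write $\operatorname{Var}_J$ for variance under the uniform distribution on $J$. By (3),
$$
\int_I e^{\tilde g-\bar g}=1+\mu E+\tfrac12\lambda^2\operatorname{Var}_I\ell+O(\lambda^3).
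$$

Put $u=g-\bar g$, so that $\int_Iu=0$. On a near cell $J$ we have $|u|\le2\lambda$, and thus $e^u-1-u=u^2/2+O(\lambda^3)$. Also $\int_Ju^2\ge\lambda^2|J|\operatorname{Var}_J\ell$. On the other cells $|u|>\lambda$, and thus $e^u-1-u\ge\lambda^2/3$. If those cells have total length $\rho$, then
$$
\int_Ie^{u}\ge1+\tfrac12\lambda^2\sum_{J\text{ near}}|J|\operatorname{Var}_J\ell+\tfrac13\lambda^2\rho-O(\lambda^3).
$$

Let $\ell_J$ be the mean of $\ell$ on $J$, and decompose
$$
\operatorname{Var}_I\ell=\sum_J|J|\operatorname{Var}_J\ell+\sum_{J<J'}|J||J'|(\ell_J-\ell_{J'})^2 .
$$
The function $\ell$ is $1$-Lipschitz and the cells are disjoint intervals. So each term is at most its value for the identity function, and
$$
\operatorname{Var}_I\ell-\sum_{J\text{ near}}|J|\operatorname{Var}_J\ell
\le\frac1{12}\Big(1-\sum_{J\text{ near}}|J|^3\Big)
\le\frac1{12}\Big(\frac23+\frac\rho3+\frac{2k}{27}\Big).
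$$
The last step uses $x^3\ge x/3-2/27$ for $x\ge0$. Combining these estimates, and discarding the nonpositive term $\lambda^2(\rho/72-\rho/3)$, gives
$$
\int_I(e^{\tilde g}-e^g)\le e^{\bar g}\Big(\mu E+\lambda^2\,\frac{9+k}{324}+O(\lambda^3)\Big).
$$
The same argument applies to $(-\ell,-G,-E)$, with the same near cells. Average the two inequalities. ∎

### C.3 Amortization

Let $g_0$ be the initial value of $g$. It satisfies $|g_0|\le\mu/2$ on $[-A,A]$, and $g_0(\pm h)=\pm\lambda(h-A)$ for $A\le h\le R$.

Cut $[-R,R]$ at the points $y_b$ and at the integers. This gives $O(M)$ *pieces* of length at most $1$, on each of which $G$ is constant and $|g_0|\le\tau$. A move removes from every piece its part in $I$ and creates at most one new piece, $I\cap[-R,R]$. Pieces have length at most $1$, so a piece can be shortened or destroyed but never split in two. The values of $g$ on its remaining part do not change.

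At time $t$, apply Lemma C.1 with the cells cut out of $I$ by the pieces and by the two rays outside $[-R,R]$. Let $k_t$ be the number of near cells, and put $C_t=\cosh\bar g_t$. Every cell other than the first and the last is a whole piece, which the move destroys. So at least $k_t-2$ near pieces are destroyed.

Suppose such a piece was created at time $s$. By (3), $|g-\bar g_s|\le\lambda/2+\mu K\le\lambda$ on it. Hence $|\bar g_t-\bar g_s|\le2\lambda$ and $C_t\le e^{2\lambda}C_s$. If the piece is an initial one, then $C_t\le e^{\tau+\lambda}$. Each piece is destroyed at most once. Summing over any initial segment of the horizon therefore gives
$$
\sum_tk_tC_t\le(2+e^{2\lambda})\sum_tC_t+O(Me^\tau).
$$

By (1), $E_t\sinh\bar g_t\le-\sigma|\sinh\bar g_t|\le-\sigma(C_t-1)$. Together with (4) and Lemma C.1, this yields
$$
\begin{aligned}
\Psi-\Psi_0&\le\mu\sigma T+\Big(\frac{\lambda^2}{27}+O(\lambda^3)-\mu\sigma\Big)\sum_tC_t+O(\mu Me^\tau)\\
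&\le\mu\sigma T+O(\mu Me^\tau).
\end{aligned}\tag{5}
$$
The last step holds because $\mu\sigma=(1+\sqrt\lambda)\lambda^2/27$.

### C.4 From the Potential to the Balances

Put $Y=V-V_0$, so that $g-g_0=-\mu Y'$. For $A\le|h|\le R$, convexity gives $\cosh g-\cosh g_0\ge-\mu Y'\sinh g_0$. On $[-A,A]$ we have $\cosh g-\cosh g_0\ge-O(\mu^2)$.

Integrate by parts on the two outer intervals. The boundary terms vanish at $\pm A$, and at $\pm R$ they cancel the second term of $\Psi-\Psi_0$. Thus
$$
\Psi-\Psi_0\ge\mu\int_A^R\lambda\cosh(\lambda(h-A))\,\big(Y(h)+Y(-h)\big)\,dh-O(A\mu^2).
$$
For $A\le h\le R$ we have $V_0(h)+V_0(-h)=Mh$, and so
$$
Y(h)+Y(-h)\ge D(h)+D(-h)-Mh=\sum_b(|z_b|-h)_+\ge\sum_b(|z_b|-R)_+ .
$$
The weight $\lambda\cosh(\lambda(h-A))$ integrates to $\sinh\tau$. With (5), we obtain
$$
\sum_b(|z_b|-R)_+\le\frac{\sigma T}{\sinh\tau}+O(M)=O(M^{3/2}).
$$
This proves (2).

Finally, fix $\epsilon\in(0,1)$ and put $a=R+\epsilon\sqrt{M\tau}$. By (2), the number of balances above $a$ is always $O(M/(\epsilon\sqrt\tau))$, which is at most $\epsilon^2M$ for large $M$. A window inside $[a,\infty)$ has $d(\theta)=\tau>0$, and hence $E\le-\sigma$. Lemma A.2 with $m=\epsilon^2M$ gives
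$$
z_b\le a+2+\epsilon\sqrt{M\ln(MT)/(6\sigma)}=R+O(\epsilon\sqrt{M\tau}),
$$
because $\ln(MT)\le(1+\frac5{2\delta})\tau$. The same bound holds for $-z_b$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## D Proof of Theorem 6.1

Theorem 5.3 gives the upper bound. For the lower bound, we first construct a sequence of windows that spreads a random particle quickly. We then force the nodes to imitate that particle.

### D.1 A Sequence of Windows

To *apply* a unit window to a particle, do nothing unless the particle lies in the window's interior. In that case it jumps to one of the two endpoints, with probabilities that preserve its mean.

**Lemma D.1.** *For every $\epsilon>0$ there are $w>0$ and a sequence of $n\ge1$ unit windows such that, from every start in $[0,w]$, the final position has variance at least $(1-\epsilon)\frac{8n}{27w}$.*

*Proof.* A *sweep* applies the windows $I_j=[2j/3,\,2j/3+1]$, $j\in\mathbb Z$, in increasing order. Perform $r$ sweeps. The first sweep causes at least one jump. After that jump the particle stays in $\frac13\mathbb Z$, so every later jump has conditional variance $2/9$.

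A jump to a left endpoint is the last jump of its sweep. A jump to the right endpoint of $I_j$ lands at relative position $1/3$ in $I_{j+1}$. Every sweep after the first therefore starts from a left endpoint, which has relative position $2/3$ in the preceding window. Its first jump goes right with probability $2/3$, and each later jump does so with probability $1/3$. So the number $N_i$ of jumps in sweep $i\ge2$ has mean $1+\frac23\cdot\frac32=2$.

Now keep only the windows that meet $[-q,w+q]$, for an integer $q$. This leaves $n\le r(\frac32(w+2q)+3)$ windows and does not affect the first $q$ jumps. The position is a martingale, so its final variance is at least
$$
\tfrac29\,\mathbb E\min\{q-1,\ N_2+\dots+N_r\}.
$$
This quantity does not depend on the start or on $w$, and it tends to $\frac49(r-1)$ as $q\to\infty$. Choose $r$, then $q$, then $w$ large, and note that $\frac49\big/\frac32=\frac8{27}$. ∎

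### D.2 The Adversary

Fix $0<\epsilon<\min\{1/5,1/\sigma\}$ and take $w,n$ from Lemma D.1. Implied constants may now depend on $\epsilon$. For this appendix put
$$
L=(1-3\epsilon)\sqrt{\frac{2M\tau}{27\sigma}},\qquad
\lambda=(1+5\epsilon)\frac{27\sigma L}{2M},\qquad
Q=\sum_b\cosh(\lambda z_b).
$$
Then $\lambda\to0$, $\lambda\sqrt M\to\infty$, and $\lambda L=(1+5\epsilon)(1-3\epsilon)^2\tau\le\tau$. Suppose that an algorithm keeps every balance in $[-L,L]$ for $T$ intervals.

The adversary plays phases of $n$ intervals. At the start of a phase it picks a range $[c,c+w]$ containing the balances of a set $S$ of at least $Mw/(2L+w)$ nodes. Since $L=o(M)$, we have $|S|\to\infty$. Let $s=1$ if $c\ge0$ and $s=-1$ otherwise. Give each $b\in S$ the *nominal position* $x_b=z_b-c$.

The adversary spends one interval on each window $[l,l+1]$ of Lemma D.1, in order. A node of $S$ is *active* if $l<x_b<l+1$. All other nodes get the value set $\{0\}$ and share $0$. If there are $N\ge1$ active nodes, they get the value set $\{0,1\}$ and the shares
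$$
f_b=(1-1/N)(x_b-l)+\xi/N,\qquad \xi\in[0,1].
$$
Their sum is a constant plus $\xi$. The adversary can therefore choose $\xi$ so that every selection has $sE\equiv-K-\epsilon\sigma\pmod1$. The constraint $|E|\le K$ then forces
$$
sE\ge-(1+\epsilon)\sigma. \tag{6}
$$
This also holds if no node is active.

The nominal position of an active node now moves to $l$ if its selected value is $0$, and to $l+1$ otherwise. Its nominal and true displacements differ by at most $1/N$. Hence the nominal displacements in one interval have a sum of absolute value at most $K+1$. Moreover, throughout the phase,
$$
\sum_{b\in S}|z_b-c-x_b|\le n. \tag{7}
$$

### D.3 Progress in a Phase

Let $\varphi_n(x)=x^2$. Obtain $\varphi_{i-1}$ from $\varphi_i$ by replacing it with its chord on the $i$-th window. Then $\varphi_0(x)-x^2$ is the variance in Lemma D.1 for the start $x$.

Let $x_b^i$ be the nominal position after $i$ intervals of the phase. The difference
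$$
\sum_{b\in S}\varphi_i(x_b^i)-\sum_{b\in S}\varphi_{i-1}(x_b^{i-1})
$$
equals the slope of the $i$-th chord times the total nominal displacement, and so is $O(1)$. Summing over $i$ shows that the phase increases $\sum_{b\in S}x_b^2$ by at least
$$
(1-\epsilon)\frac{8n|S|}{27w}-O(1).
$$
The quantities $v_b=z_b-c$ and $x_b$, for $b\in S$, stay $O(1)$ during the phase. By (7), the same lower bound holds for the increase of $\sum_{b\in S}v_b^2$.

For bounded $v$,
$$
\cosh(\lambda(c+v))=\cosh(\lambda c)\big(1+\tfrac12\lambda^2v^2+O(\lambda^3)\big)+\lambda v\sinh(\lambda c).
$$
Using (6), the phase therefore increases $Q$ by at least
$$
\lambda n\cosh(\lambda c)\left[(1-\epsilon-o(1))\frac{4\lambda|S|}{27w}-(1+\epsilon)\sigma\right].
$$
We have $4\lambda|S|/(27w)\ge(1+5\epsilon)\sigma\cdot 2L/(2L+w)$. So the bracket is at least $\sigma(3\epsilon-5\epsilon^2-o(1))\ge\epsilon\sigma$, and each phase increases $Q$ by at least $\epsilon\sigma\lambda n$.

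On the other hand, $Q\le Me^{\lambda L}\le Me^\tau=T/\sqrt M$ throughout. Hence
$$
\lfloor T/n\rfloor\,\epsilon\sigma\lambda n\le T/\sqrt M,
$$
which contradicts $\lambda\sqrt M\to\infty$. Thus $U_K(M,T)\ge L$ for large $M$. Let $\epsilon\to0$. ∎

## E Remaining Proofs

**Proof of Corollary 6.2.** The upper bound is Theorem 5.2. For the lower bound, there are $c>0$ and $M_0$ such that
$$
U_K(M,T)\ge\tfrac12\sqrt{2M\tau/(27\sigma)}
\quad\text{whenever } M\ge M_0 \text{ and } M^{3/2+\delta}\le T\le e^{cM}.
$$
Otherwise there would be a sequence of exceptions with $M\to\infty$ and $\ln T=o(M)$, contradicting Theorem 6.1. In this range $\tau=\Theta(\ln T)$. For larger $T$, use that $U_K(M,T)$ is nondecreasing in $T$. ∎

**Proof of Theorem 6.3.** Suppose all balances stay in $[-L,L]$, where $L=(M-1)/16$. In each interval some two balances differ by at most $1/8$. Let $c$ be their mean, and assume $c\ge0$, the other case being symmetric.

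Give these two nodes the values $\{0,1\}$ and the share $\frac12+\eta$, where $\eta=1/(8M)$. Give all other nodes the value set $\{0\}$. There are three possible selections.

- Selecting $0$ for both nodes gives $E=-1-2\eta$, which is not allowed.
- Selecting $1$ for exactly one node increases $\sum_bz_b^2$ by at least $\frac12-\frac18-4\eta c>\frac14$.
- Selecting $1$ for both increases it by at least $2(\frac12-\eta)^2>\frac14$.

After $T\ge M^3/64$ intervals we have $\sum_bz_b^2\ge M^3/256>ML^2$, a contradiction. ∎

**Proof of Corollary 6.4.** (a) Run Algorithm 1 with $\sigma=1$, using the cuts constructed in the proof of Lemma 5.1. These satisfy $|E|<2$. Since $E$ is an integer, $|E|\le1$. Now apply Theorem 5.2.

(b) Rounds with $p=M$ change nothing and can be deleted. In any other round, let $\theta+\frac12$ be the smallest fill among the served cups, measured after pouring and before emptying. An unserved cup does not lose water over the round and ends at or below $\theta+\frac12$. A served cup does not gain water over the round and ends at or above $\theta-\frac12$. So the round is a window move.

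If its window lies in $[0,\infty)$, every served cup loses a full unit to the emptier, and $E=p-(p+1)=-1$. Apply Lemma A.2 with $a=0$, $m=M$ and $\sigma=1$. ∎
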